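\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{One Eigenfunction Histogram Determines an Irrational\\ Polyhedral Surface up to Scale and Branched Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods often compare shapes through the value distributions, or histograms, of individual Laplace eigenfunctions. The RISWIE distance with diffusion embeddings is of this type, and it is known only to be a pseudometric. We show that on polyhedral surfaces a single exact histogram loses very little. Let $u$ be any nonconstant eigenfunction on a closed polyhedral surface with at least one cone angle that is an irrational multiple of $\pi$. An eigenfunction on another closed polyhedral surface has the same histogram if and only if, after rescaling, the two lift to the same function on a common finite branched cover. Consequently, every polygon with an irrational angle is determined up to similarity, among all polygons, by the histogram of its Dirichlet ground state, although its entire spectrum can fail to determine it. For almost every choice of edge lengths on a closed orientable mesh of genus $g$ with more than $4g+2$ vertices, continuum diffusion RISWIE with just one coordinate separates the mesh from every non-isometric closed mesh of the same area. The irrationality assumption cannot be dropped. The proof recovers the eigenfunction near a vertex from one singularity of its histogram, using the algebraic independence of Bessel functions.
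\end{abstract}

\section{Introduction}\label{section:intro}

Laplace eigenfunctions provide intrinsic coordinates on a shape and underlie many methods of geometric data analysis \citep{BBG,CL}. Comparing such coordinates pointwise requires a correspondence between the shapes, which is expensive to find. A common shortcut keeps only the distribution of each coordinate. \citet{Mateus} pair eigenfunctions by their histograms, and \citet{RISWIE} build a distance, RISWIE, from the optimal signed matching of one-dimensional marginals. The latter authors prove that RISWIE is a pseudometric and establish identity of indiscernibles for Gaussians under PCA embeddings. Whether its diffusion version can tell shapes apart is left open. This is an inverse spectral problem with very sparse data: a histogram records neither where a value is taken nor how different eigenfunctions are related.

The classical inverse problem uses all eigenvalues \citep{Kac}. They determine triangles among triangles \citep{Durso} and certain symmetric analytic domains within their class \citep{Zelditch}. They do not determine polygons \citep{GWW}, even those with irrational angles \citep{BCDS}. General uniqueness theorems use infinitely many eigenfunctions together with spatial information, such as boundary values or a given map between the shapes \citep{BK,SOG,CdJ}. We know of no earlier theorem that recovers a general polygon or mesh from eigenfunction histograms.

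The closest results come from inverse scattering, where one or two waves determine a polygonal obstacle \citep{CY,AR} and irrational angles play a special role \citep{CDLZ}. There the data give the wave on an open set, and the obstacle is found by continuation and reflection. We use the same two ideas in our last step. Our main task is to recover the eigenfunction on an open set in the first place. As in Zelditch's work, we do so by reading a full local expansion from one singularity of the data.

\paragraph{Contributions.} All results concern exact histograms and the continuum Laplacian.
\begin{itemize}
\item[(i)] For closed polyhedral surfaces, at least one of which has an irrational angle, we classify all pairs of eigenfunctions with equal histograms (Theorem~\ref{thm:main}). No eigengap or nondegeneracy is assumed.
\item[(ii)] We show that the ground-state histogram determines any polygon with an irrational angle, up to similarity and among all polygons (Theorem~\ref{thm:ground}).
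\item[(iii)] We give explicit geometric conditions that remove the ambiguity of covers (Theorem~\ref{thm:solitary}). Identity of indiscernibles for diffusion RISWIE follows, at fixed area, for generic orientable meshes with more than $4g+2$ vertices (Corollary~\ref{cor:riswie}).
\end{itemize}

\section{Preliminaries}\label{section:background}

A \emph{closed polyhedral surface} $M$ is a connected surface without boundary glued from finitely many Euclidean triangles. Its area is $|M|$. Its \emph{vertices} are the points $v$ with cone angle $\Theta_v\neq2\pi$, and $M^\circ$ is their complement. An angle or vertex is \emph{irrational} if the angle is an irrational multiple of $\pi$, and $M$ is irrational if some vertex is. An \emph{eigenfunction} is a nonzero real weak solution $u\in H^1(M)$ of $-\Delta u=\lambda u$ with $\lambda>0$. It is analytic on $M^\circ$. We write $\N=\{1,2,\dots\}$.

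A \emph{branched cover} is a continuous map between closed polyhedral surfaces that is a local isometry outside a finite set. Away from finitely many fibers it is a covering of finite degree. It therefore preserves normalized area, and it is an isometry when its degree is one.

A \emph{polygon} is a bounded connected open subset of $\R^2$ bounded by finitely many disjoint simple closed polygonal curves. It is \emph{simple} if there is only one curve. Gluing two copies along the boundary gives its \emph{double}, a closed polyhedral surface whose cone angles are twice the interior angles. Dirichlet eigenfunctions extend oddly to the double, and Neumann eigenfunctions extend evenly.

Write $B_\beta(r)=2^\beta\Gamma(\beta+1)J_\beta(r)=r^\beta j_\beta(r^2)$, where $J_\beta$ is the Bessel function. Then $j_\beta$ is entire and $j_\beta(0)=1$. When $\lambda=1$, separation of variables at a vertex $v$ gives
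\begin{equation}\label{eq:germ}
u=U(r,\theta)=tJ_0(r)+\sum_{\beta\in(2\pi/\Theta_v)\N}c_\beta(\theta)B_\beta(r),
\qquad c_\beta(\theta)=\operatorname{Re}\big(a_\beta e^{i\beta\theta}\big),
\end{equation}
where $t=u(v)$ and $|a_\beta|\le C^{\beta+1}$. For $\beta>0$ we have $j_\beta(X)=\prod_k(1-X/r_{\beta,k}^2)$, where $r_{\beta,k}$ are the positive zeros of $J_\beta$. These zeros are simple and increase with $\beta$, and $J_\beta$ has exactly one critical point in $(0,r_{\beta,1})$ \citep{Watson}.

We rely on three published theorems.
\begin{enumerate}[label=(\Alph*)]
\item \citep{Atiyah} Let $f\ge0$ be a nonzero analytic function on a connected real analytic manifold. Let $G$ be defined by finitely many analytic inequalities $g_i\ge0$, and let $\omega$ be a compactly supported smooth density. Then $\int_Gf^s\omega$ continues meromorphically from $\operatorname{Re}s>0$ to $\C$, and all its poles are rational.
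\item \citep{Siegel,Kolchin} If $\mu_i-\frac12\notin\Z$ for all $i$ and $\mu_i\pm\mu_j\notin\Z$ for $i\ne j$, then $J_{\mu_1},J_{\mu_1}',\dots,J_{\mu_n},J_{\mu_n}'$ are algebraically independent over $\C(r)$.
\item \citep[Theorem VI.6]{FS} Let $h$ be analytic in $|X|<X_0$ with positive Taylor coefficients. Suppose $y=X/h(X)$ has a critical point $X_*\in(0,X_0)$, with value $y_*$. Then the inverse series $X(y)$ converges for $|y|\le y_*$ and satisfies $|X(y)|\le X_*$ there. It continues analytically across every point of $|y|=y_*$ other than $y_*$.
\end{enumerate}

\section{Methodology}

We first specify the data and state the uniqueness theorems. We then state the local result behind them. All proofs are in Appendix~\ref{appendix}.

\subsection{Problem Formulation}

\begin{definition}[Histogram]
The \emph{histogram} of a function $u$ on a surface or polygon $M$ is the probability measure $H_u=u_\#(dA/|M|)$ on $\R$. It does not change when $M$ is rescaled.
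\end{definition}

\begin{definition}[Continuum Diffusion RISWIE]
Fix $k\ge1$ and $T>0$. Let $u_1,\dots,u_k$ be eigenfunctions for the first $k$ positive eigenvalues of $M$, orthonormal for $dA/|M|$, and put $\phi_j=e^{-T\lambda_j}u_j$. For polygons use Neumann conditions. Define $\psi_j$ on $M'$ in the same way. With these embeddings, the distance of \citet{RISWIE} is
\[
D^2(M,M')=\min_{\sigma\in S_k,\ \varepsilon\in\{\pm1\}^k}\ \frac1k\sum_{j=1}^kW_2^2\big(H_{\phi_j},H_{\varepsilon_j\psi_{\sigma(j)}}\big).
\]
\end{definition}

\begin{definition}[Matching]
A \emph{matching} from $(M,u)$ to $(M',u')$ is a germ of an isometry $f$ between open subsets of $M^\circ$ and $M'^\circ$ with $u'\circ f=u$.
\end{definition}

\subsection{Theoretical Properties}

\begin{theorem}[Histogram Rigidity]\label{thm:main}
Let $u,u'$ be eigenfunctions on closed polyhedral surfaces $M,M'$, where $M$ is irrational. Rescale $M'$ so that the two eigenvalues agree. The following are equivalent:
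\begin{enumerate}[label=(\roman*)]
\item $H_u=H_{u'}$;
\item $H_u$ and $H_{u'}$ agree on an open interval containing $u(v)$, for some irrational vertex $v$ of $M$;
\item there is a matching from $(M,u)$ to $(M',u')$;
\item there are branched covers $\tau:N\to M$ and $\tau':N\to M'$ with $u\circ\tau=u'\circ\tau'$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the angles, topology or number of vertices of $M'$. For ground states of polygons, positivity rules out nontrivial covers.

\begin{theorem}[Ground States]\label{thm:ground}
Let $P$ be a polygon with an irrational angle, and let $P'$ be any polygon. If positive first Dirichlet eigenfunctions of $P$ and $P'$ have the same histogram, then $P$ and $P'$ are similar.
\end{theorem}

In particular, the Schwarz symmetrization of the ground state, which also records the area, determines $P$ among polygons up to congruence.

For other eigenfunctions, covers can be controlled through the angles. Call a vertex \emph{solitary} if its angle is an irrational multiple of $\pi$ and of the angle at every other vertex.

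\begin{theorem}[Exact Determination]\label{thm:solitary}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $M$ be a closed orientable polyhedral surface of genus $g$, with more than $4g+2$ solitary vertices and no orientation-reversing isometry. Suppose eigenfunctions on $M$ and on a closed polyhedral surface $M'$ have the same histogram. Then a rescaled copy of $M'$ is a branched cover of $M$. If the two eigenvalues and the two areas agree, then $M'$ is isometric to $M$.
\item Let $P$ be a simple polygon with at least three solitary vertices, and let $P'$ be a polygon of the same area. Suppose eigenfunctions on $P$ and $P'$, both Neumann or both Dirichlet, have the same eigenvalue and histogram. Then $P'$ is congruent to $P$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Identity of Indiscernibles]\label{cor:riswie}
Fix a simplicial triangulation of the closed orientable surface of genus $g$ with $n>4g+2$ vertices. For almost every choice of edge lengths satisfying the strict triangle inequalities, the resulting surface $M$ has the following property. For all $k\ge1$ and $T>0$, every closed polyhedral surface $M'$ with $|M'|=|M|$, and every choice of eigenfunctions,
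\[
D(M,M')=0\quad\Longrightarrow\quad M'\text{ is isometric to }M.
\]
The same implication holds among polygons of equal area when $M$ is a simple polygon with at least three solitary vertices.
\end{corollary}

\subsection{Local Properties}\label{section:local}

An \emph{irrational germ} is a series $U$ of the form \eqref{eq:germ}, viewed as a function of small $r>0$ and $\theta\in\R$, with $\Theta_v$ irrational and some $a_\beta\ne0$. All its orders $\beta$ are irrational, and they are rational multiples of one another. We identify germs that differ by $\theta\mapsto\pm\theta+\theta_0$. The \emph{leading order} $\alpha$ is the least $\beta$ with $a_\beta\neq0$, and the \emph{amplitude} is $A=|a_\alpha|$. We always rotate so that $c_\alpha=A\cos\alpha\theta$.

Let $\av{\cdot}$ denote the mean over a period in $\theta$. Let $\chi^s(x)=x_+^s/\Gamma(s+1)$, an entire family of distributions with $(\chi^s)'=\chi^{s-1}$. The singularity that $U$ leaves in a histogram at its central value $t$ is recorded by the poles of
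\[
Z_U^\pm(s)=\int_0^\infty\av{\chi^s\big(\pm(U-t)\big)}\eta(r)\,r\,dr .
\]
Here $\eta$ is a smooth cutoff that equals $1$ near $0$ and has sufficiently small support.

\begin{theorem}[Independence of Vertex Singularities]\label{thm:local}
The functions $Z_U^\pm$ continue meromorphically to $\C$. Let $U$ range over finitely many distinct irrational germs with the same central value, and let $w_U\in\R$. If neither $\sum_Uw_UZ_U^+$ nor $\sum_Uw_UZ_U^-$ has an irrational pole, then every $w_U$ is zero.
\end{theorem}

The role of irrationality can be seen by counting. A germ has one sequence of unknown coefficients $a_\beta$. The powers of $r^2$ and of $r^{2\pi/\Theta_v}$ never coincide, so the histogram displays a doubly indexed array of coefficients. Theorem~(B) lets us extract from this array every mixed moment $\av{c_{\beta_1}\cdots c_{\beta_n}}$, and these moments determine the germ.

\section{Examples}

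\paragraph{Rational angles.} The ground state $\sin(\pi x/a)\sin(\pi y/b)$ has the same histogram on every $a\times b$ rectangle. Thus Theorem~\ref{thm:ground} needs an irrational angle. For Theorem~\ref{thm:main}, take linearly independent unit vectors $\xi,\xi'$ and the flat torus on which $\xi\cdot x$ and $\xi'\cdot x$ are coordinates modulo $2\pi$. The eigenfunction $\cos(\xi\cdot x)+\cos(\xi'\cdot x)$ has eigenvalue $1$, and its histogram does not depend on $\xi,\xi'$. A matching between two such functions would extend to a rigid motion of the plane and preserve $|\xi\cdot\xi'|$. In general none exists.

\paragraph{Covers.} An eigenfunction pulls back under any branched cover to an eigenfunction with the same eigenvalue and histogram. The ambiguity in Theorem~\ref{thm:main} is therefore unavoidable.

\paragraph{Isospectral drums.} The noncongruent isospectral polygons of \citet{BCDS} are assembled from copies of one triangle, whose shape may vary over an open set. They can thus be chosen with irrational angles. Such a pair shares all its Dirichlet eigenvalues, but by Theorem~\ref{thm:ground} its two ground-state histograms differ.

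\section{Discussion}

Reducing a spectral embedding to its marginals appears to discard most of the geometry. For irrational polyhedral surfaces, one marginal already determines the surface up to scale and common covers. On generic meshes of fixed area, as in Corollary~\ref{cor:riswie}, this gives continuum diffusion RISWIE the separation property of a metric, whichever eigenfunctions are selected in a repeated eigenspace.

The results have two limitations. First, they are uniqueness theorems for exact data. The proof uses infinitely many terms of an expansion, and it gives no stability estimate, efficient reconstruction, or statement about graph Laplacians on finite samples. Second, it needs an irrational vertex. We do not know whether a generic smooth surface is determined by the histograms of all its eigenfunctions.

\appendix
\section{Appendix}\label{appendix}

\subsection{Lemmas on Germs}

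For a tuple $\bb=(\beta_1,\dots,\beta_n)$ of orders, write $|\bb|=\sum\beta_i$, $c_\bb=\prod c_{\beta_i}$ and $B_\bb=\prod B_{\beta_i}$. We set $c_\beta=0$ if the order $\beta$ does not occur in a germ. Sums over $U$ run over finitely many distinct irrational germs with a common central value $t$.

\paragraph{The termwise rule.} Suppose that, in some radial variable $x$,
\[
\pm(U-t)=x\,F(\theta,x^{\delta_1},\dots,x^{\delta_k}),\qquad r\,dr=x^{\delta_0}F_0(x^{\delta_1},\dots,x^{\delta_k})\,\frac{dx}{x},
\]
where all $\delta_i>0$, the functions $F(\theta,\xi)$ and $F_0(\xi)$ are analytic near $\xi=0$, and $F(\cdot,0)$ has only simple zeros. Taking $F$ as the variable of integration near each zero shows that $\av{\chi^s(F(\cdot,\xi))}$ is entire in $s$, smooth in small $\xi$, and can be differentiated under the mean. By Taylor's formula in $\xi$, $Z_U^\pm$ is then meromorphic with simple poles. Its residue at $s$ is the coefficient of $dx/x$ in the formal expansion of the integrand.

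The angular means will be evaluated by Cauchy's beta integral. For $h\in\Z$,
\begin{equation}\label{eq:beta}
\av{\chi^\sigma(\cos\varphi)e^{ih\varphi}}=I_h(\sigma):=\frac{2^{-\sigma-1}}{\Gamma\big(1+\frac{\sigma+h}2\big)\Gamma\big(1+\frac{\sigma-h}2\big)} .
\end{equation}
For $h\in\Q\setminus\Z$ the mean is zero.

\begin{lemma}[Moments]\label{lem:moments}
If $\sum_Uw_U\av{c_\bb}_U=0$ for every nonempty tuple $\bb$, then every $w_U$ is zero.
\end{lemma}

\begin{proof}
Let $\Lambda_U$ be the law of the sequence $c(\theta)=(c_\beta(\theta))_\beta$ for $\theta$ uniform on a period. These measures are atomless and live on a countable product of compact intervals. By Stone--Weierstrass, $\sum w_U\Lambda_U$ is a multiple of $\delta_0$.

Discard the germs of weight zero and suppose some remain. Choose $U$ with maximal amplitude $A$ among the germs that share its leading order $\alpha$. Let $I$ be a compact interval around $0$ on which $A\cos\alpha\theta$ is positive and exceeds all smaller amplitudes. Let $U'\neq U$. We claim that only countably many $\theta\in I$ satisfy $c(\theta)=c'(\theta')$ for some $\theta'$.

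If $\alpha'>\alpha$ there are none, since $c'_\alpha=0$. If $\alpha'<\alpha$, then $c'_{\alpha'}(\theta')=0$, which leaves finitely many values of $c'(\theta')$. If $\alpha'=\alpha$, then $A'=A$ and $\theta'=\pm\theta+2\pi j/\alpha$ with $j\in\Z$. If there were uncountably many solutions, infinitely many would share the sign and $j$, and analyticity would give $U'=U$. This proves the claim.

Thus $c(I)$ has positive $\Lambda_U$-measure and is null for $\delta_0$ and for every other $\Lambda_{U'}$, a contradiction.
\end{proof}

Suppose now that $t>0$, and put $x=t(1-J_0(r))$, an invertible power series in $r^2$. Expanding $\av{\chi^s(t-U)}r\,dr$ formally about the radial term gives
\begin{equation}\label{eq:formal}
\sum_{n\ge0}\frac{(-1)^n}{n!}\sum_{\bb=(\beta_1,\dots,\beta_n)}\av{c_\bb}\,\chi^{s-n}(x)\,B_\bb(r)\,r\,dr .
\end{equation}
For irrational $s$, let $\mathcal R_U(s)$ be the coefficient of $dx/x$ in \eqref{eq:formal}. A tuple contributes only if $s+|\bb|/2\in\Z$. For a given germ this condition fixes $|\bb|>0$. So $\mathcal R_U(s)$ is a finite sum, and it is defined even when \eqref{eq:formal} diverges.

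\begin{lemma}[Formal Residues]\label{lem:formal}
If $t>0$ and $\sum_Uw_U\mathcal R_U(s)=0$ for all irrational $s$, then every $w_U$ is zero.
\end{lemma}

\begin{proof}
For $n\ge1$ and a tuple of orders of one of the germs, define
\[
f_\bb=\Big(\frac d{dx}\Big)^n\Big(B_\bb(r)\,r\,\frac{dr}{dx}\Big).
\]
This is $x^{|\bb|/2-n}$ times a convergent power series in $x$. Its constant term is nonzero because $|\bb|$ is irrational. Since $\Gamma(s+1)/\Gamma(s-n+1)=s(s-1)\cdots(s-n+1)$, the number $\Gamma(s+1)\mathcal R_U(s)$ is the coefficient of $x^{-s-1}$ in $\sum_\bb\av{c_\bb}f_\bb/n!$. For each class of $|\bb|/2$ modulo $\Z$, the hypothesis therefore gives a finite relation
\[
\sum_\bb\frac1{n!}\Big(\sum_Uw_U\av{c_\bb}_U\Big)f_\bb=0 .
\]
By Lemma~\ref{lem:moments}, it suffices to show that the $f_\bb$ in such a relation are linearly independent as $\bb$ runs over distinct multisets.

Every order that occurs is a positive rational multiple of the same nonzero element of $\R/\Q$. Hence no two have an integer sum. Choose one representative $\mu$ from each class of these orders modulo $\Z$. By (B), applied to these representatives and $0$, the functions $J_\mu,J_\mu'$ are independent variables over the field $\C(r,J_0,J_0')$.

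By the Bessel recurrences, each $B_\beta$ is a linear form over $\C(r)$ in the pair $(J_\mu,J_\mu')$ of its class. By Bessel's equation, $d/dx=(-tJ_0')^{-1}d/dr$ preserves the degree in each pair. So a linear relation splits according to these degrees.

Two tuples $\bb,\bb'$ with the same degrees have the same length, and $\beta_i-\beta_i'\in\Z$ after reordering. If also $|\bb|=|\bb'|$, then $\beta_i-\beta_i'\in\Z\cap\Q|\bb|=\{0\}$. Distinct multisets with the same degrees thus give different leading exponents $|\bb|/2-n$, and independence follows.
\end{proof}

\begin{lemma}[Extreme Direction]\label{lem:direction}
Among positive irrationals $\gamma_1,\dots,\gamma_N$ there is one, $\gamma$, with the following property. For every $p\in\Q$ and every $\gamma_i\notin\Q\gamma$, only finitely many numbers $\gamma_il+p'$ with $l\in\N$ and $p'\in\Q_{\ge0}$ lie in $p+\Q_{>0}\gamma$.
\end{lemma}

\begin{proof}
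Among the $\gamma_i$ of the form $a_i\gamma_1+a_i'$ with $a_i\in\Q_{>0}$ and $a_i'\in\Q$, let $\gamma$ minimize $a_i'/a_i$. Suppose $\gamma_il+p'\in p+\Q_{>0}\gamma$. Then $\gamma_i=a\gamma+a'$ with rational $a>0$ and $a'$, and $a'l+p'=p$. Minimality gives $a'\ge0$. If $\gamma_i\notin\Q\gamma$, then $a'>0$, so $l\le p/a'$, and $l$ determines $p'$.
\end{proof}

\subsection{Proof of the Local Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Negating all germs if necessary, assume $t\ge0$. In each case below, meromorphic continuation follows from the termwise rule. Discard the germs of weight zero, and suppose for contradiction that some remain.

For a germ of leading order $\alpha$, put $b=1/\alpha$ and $\varphi=\alpha\theta$. Note that $\alpha\ne2$. Fix $m\in\N$ such that the orders of every germ lie in its own $(\alpha/m)\N$. A \emph{family} consists of all the germs with a given pair $(\alpha,A)$.

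\paragraph{Case 1: $t>0$ and every $\alpha>2$.}
With $x=t(1-J_0(r))$ we have $t-U=xF(\theta,x,x^{\alpha/2-1},x^{\alpha/(2m)})$ and $F(\theta,0)=1$. So $Z_U^+=0$, and the residue of $Z_U^-$ at an irrational $s$ is $\mathcal R_U(s)$. Lemma~\ref{lem:formal} gives a contradiction.

\paragraph{Case 2: $t>0$ and some $\alpha<2$.}
We use only $Z^+$, so the germs with $\alpha>2$ drop out. The true residues and the formal residues will turn out to be values of the same entire functions at different points.

\emph{Step 1: the residues.} Put $\rho=r^\alpha$, $\kappa=t/4$ and $\gamma=2b-1>0$. Then $r\,dr=b\rho^{2b}\,d\rho/\rho$ and
\[
U-t=A\rho\cos\varphi-\kappa\rho^{2b}+R .
\]
Here $R$ is a series of monomials $\rho^{q+2bK}e^{ih\varphi}$ with $q\in\frac1m\Z_{\ge0}$, $K\in\Z_{\ge0}$, $h=\pm q$ and $q+K-1\ge1/m$. Since $q+2bK=1+(q+K-1)+\gamma K$, we have $U-t=\rho F(\theta,\rho^{1/m},\rho^\gamma)$ with $F(\theta,0)=A\cos\varphi$. The termwise rule applies. For a fixed family, write
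\[
\sum_Uw_U\frac{R^n}{n!}=\sum_{q,K,h}C(n,q,K,h)\,\rho^{q+2bK}e^{ih\varphi}\qquad(n\ge0).
\]
Only finitely many terms have a given value of $p:=q+K-n\in\frac1m\Z_{\ge0}$.

Expand $\chi^s(U-t)$ about $A\rho\cos\varphi$. Take such a term together with $k$ factors $-\kappa\rho^{2b}$, and put $l=K+k+1$ and $\sigma=s-n-k$. For $h\in\Z$ its contribution to the integrand is
\[
b\,C(n,q,K,h)\frac{(-\kappa)^k}{k!}A^\sigma I_h(\sigma)\,\rho^{\sigma+q+2bl}\,\frac{d\rho}\rho ,
\]
and otherwise it is zero. The pole is at $s=-1-\gamma l-p$, which determines $(l,p)$ because $\gamma$ is irrational. By \eqref{eq:beta}, the residue of the family at this point is
\begin{equation}\label{eq:residue}
\frac b2(-\kappa)^{l-1}\Big(\frac2A\Big)^{2bl}\sum_{\omega}\Phi_{p,\omega}(l).
\end{equation}
Here $\omega$ runs over $\frac p2$ and $\frac{p+1}2$ modulo $1$, and
\[
\Phi_{p,\omega}(l)=\sum_{\substack{q+K-n=p,\ h\in\Z\\ (q+h)/2\in\omega+\Z}}
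\frac{C(n,q,K,h)\,(-\kappa)^{-K}(2/A)^q}{\Gamma(l-K)\,\Gamma\big(1-bl-\frac{q+h}2\big)\,\Gamma\big(1-bl-\frac{q-h}2\big)} .
\]
For integer $l$, the factor $1/\Gamma(l-K)$ removes the terms with $k<0$. The function $\Phi_{p,\omega}$ is entire. It equals $Q(l)/\big(\Gamma(l)\Gamma(1-bl-\omega)^2\big)$ for a rational function $Q$.

\emph{Step 2: separating the families.} Index the families by $i$ and apply Lemma~\ref{lem:direction} to their numbers $\gamma_i$. Call a family \emph{extreme} if $\gamma_i$ is a rational multiple of the number selected. We claim that $\Phi_{p,\omega}\equiv0$ for every extreme family and all $p,\omega$.

Fix $p$, and choose an irrational $\gamma_0$ such that $\gamma_i\in\gamma_0\N$ for all extreme $i$. For large $E\in\gamma_0\N$, only extreme families contribute to the residue at $s=-1-p-E$. Family $i$ contributes when $l=E/\gamma_i$ is an integer. Since $2b=1+\gamma$, the reflection formula and Stirling's formula give
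\[
\frac1{\Gamma(l)\Gamma(1-bl-\omega)^2}=\Gamma(\gamma l)\,\big(b^{2b}\gamma^{-\gamma}\big)^l\,l^{2\omega}\,(C_0+o(1))\sin^2\pi(bl+\omega),\qquad C_0>0 .
\]
Moreover $2(-1)^l\sin^2\pi(bl+\omega)=(-1)^l\mp\cos\pi(E+p)$, where the two signs correspond to the two values of $\omega$. After division by $\Gamma(E)$, each nonzero $\Phi_{p,\omega}$ therefore contributes to \eqref{eq:residue} a term
\[
\mathbf 1_{E\in\gamma_i\N}\,\big(e_{i,\pm}+o(1)\big)\,L_i^E\,E^{d_{i,\pm}}\Big((-1)^{E/\gamma_i}\mp\cos\pi(E+p)\Big),
\qquad L_i^{\gamma_i}=\kappa\Big(\frac{2b_i}{A_i}\Big)^{2b_i}\gamma_i^{-\gamma_i},
\]
with $e_{i,\pm}\neq0$ and $d_{i,\pm}\in\R$. These terms sum to zero for large $E$.

Suppose there is at least one such term. Retain those for which $(L_i,d_{i,\pm})$ is lexicographically largest, and set every other $e_{i,\pm}$ to zero. We obtain $P_1(E)-P_2(E)\cos\pi(E+p)\to0$, where
\[
P_1(E)=\sum_i\mathbf 1_{E\in\gamma_i\N}(-1)^{E/\gamma_i}(e_{i,+}+e_{i,-}),\qquad
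P_2(E)=\sum_i\mathbf 1_{E\in\gamma_i\N}(e_{i,+}-e_{i,-}).
\]
Both functions are periodic on $\gamma_0\N$. Along any arithmetic progression in $\gamma_0\N$, the values of $\cos\pi(E+p)$ are dense in $[-1,1]$. Hence $P_1=P_2=0$.

The retained families have distinct $\gamma_i$, because $(\gamma_i,L_i)$ determines $(\alpha_i,A_i)$. Evaluating $P_1$ and $P_2$ at the least retained $\gamma_i$ gives $e_{i,+}=e_{i,-}=0$, which is impossible. This proves the claim.

\emph{Step 3: passing to formal residues.} Fix an extreme family and an irrational $s$. Each of the finitely many terms of \eqref{eq:formal} that contribute to $\mathcal R_U(s)$ is a meromorphic form in $r^2$. Its residue may be computed in the coordinate $r^2=\rho^{2b}$ in place of $x$. Thus $2b\,\mathcal R_U(s)$ is the coefficient of $d\rho/\rho$ when
\[
\av{\chi^s\big(\kappa\rho^{2b}-A\rho\cos\varphi-R\big)}\,b\rho^{2b}\,\frac{d\rho}{\rho}
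\]
is expanded formally about $\kappa\rho^{2b}$. After summing over the family, the general term is
\[
b\,(-1)^{n+j}\,C(n,q,K,h)\,\frac{\kappa^{s-n-j}A^j}{\Gamma(s-n-j+1)}\,
\frac{\av{\cos^j\!\varphi\;e^{ih\varphi}}}{j!}\;\rho^{2b(s-n-j+K+1)+j+q}\,\frac{d\rho}\rho ,\qquad j\in\Z_{\ge0}.
\]
The mean divided by $j!$ equals $2^{-j}/\big(\Gamma(1+\frac{j+h}2)\Gamma(1+\frac{j-h}2)\big)$ if $h\in j+2\Z$, and it is zero otherwise. This expression vanishes when $j$ is a negative integer and $h\in j+2\Z$. So we may let $j$ range over $\Z$.

Put $W=j+q$ and $l=-W/(2b)$. The exponent of $\rho$ is zero exactly when $s-n-j+1=l-K$, that is, when $s=-W/(2b)+W-1-p$. This equation determines the rational numbers $W$ and $p$. The condition $h\in j+2\Z$ says that $(q+h)/2\in W/2+\Z$. Also $n+j=W-p+K$. The coefficient of $d\rho/\rho$ is therefore either an empty sum or
\[
b\,(-1)^{W-p}\,\kappa^{l-1}\Big(\frac A2\Big)^W\Phi_{p,W/2}(l),
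\]
which is zero by Step 2. Lemma~\ref{lem:formal}, applied to this family, gives a contradiction.

\paragraph{Case 3: $t=0$.}
\emph{Step 1: the residues.} Put $x=AB_\alpha(r)$, $X=r^2$ and $y=(x/A)^{2b}=Xj_\alpha(X)^{2b}$. Then $X$ is analytic in $y$ near $0$, and $U=xF(\theta,x^{1/m},x^{2b})$ with $F(\theta,0)=\cos\varphi$. For a tuple $\bb$ of $n\ge0$ orders greater than $\alpha$, put $p=|\bb|/\alpha-n$ and
\begin{equation}\label{eq:g}
g_\bb(x)=x^{1-n}B_\bb(r)\,r\frac{dr}{dx}
=x^p\cdot b\,yX'(y)\,\big(Aj_\alpha(X)\big)^{-n-p}\prod_{i=1}^nj_{\beta_i}(X).
\end{equation}
Finitely many tuples have a given $p\in\frac1m\Z_{\ge0}$. The exponents of $g_\bb$ lie in $p+2b\N$, so they are irrational. For a fixed family let
\[
T_\bb^\pm(s)=(\pm1)^n\sum_Uw_U\av{\chi^{s-n}(\pm\cos\varphi)\,c_\bb}_U .
\]
By the termwise rule, the family contributes $\sum_\bb T^\pm_\bb(-e)\,[x^e]g_\bb/n!$ to the residue of $\sum w_UZ_U^\pm$ at $s=-e$.

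By \eqref{eq:beta}, $T_\bb^\pm(s)$ is a finite combination of the functions $(\pm1)^{n+h}I_h(s-n)$, with coefficients independent of the sign. For $\epsilon\in\{0,1\}$, only terms with $n+h\equiv\epsilon\pmod2$ survive in $T_\bb^++(-1)^\epsilon T_\bb^-$. Hence
\[
T_\bb^+(s)+(-1)^\epsilon T_\bb^-(s)=I_\epsilon(s)\,Q_\bb(s),
\]
where $Q_\bb$ is rational with integer poles. The factor $I_\epsilon(s)$ is the same for all families, and it is nonzero at irrational $s$.

Define extreme families by applying Lemma~\ref{lem:direction} to the numbers $2b$. Fix $p$ and $\epsilon$. Multiply the finitely many $Q_\bb$ with this $p$, over all families, by a common denominator so that they become polynomials. For each family set
\[
G(x)=\sum_{|\bb|/\alpha-n=p}\frac1{n!}\,Q_\bb\Big(-x\frac d{dx}\Big)g_\bb(x).
\]
Since the residues vanish, the sum of the functions $G$ over the extreme families is a finite sum of powers of $x$.

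\emph{Step 2: separating the families.} We claim that $G=0$ for every extreme family. Let $r_*$ be the critical point of $J_\alpha$ in $(0,r_{\alpha,1})$, and put $x_*=AB_\alpha(r_*)$. The product formula shows that $j_\alpha^{-2b}$ has positive Taylor coefficients, so (C) applies to $X(y)$. Also $j_\alpha$ has no zero in $|X|\le r_*^2$.

By \eqref{eq:g}, $G$ is therefore holomorphic in $z=\log x$ on the half-plane $\operatorname{Re}z<\log x_*$. It continues across the boundary line, except possibly at the points $\log x_*+i\pi\alpha\Z$. The shift $z\mapsto z+i\pi\alpha$ multiplies $G$ by a nonzero constant.

Suppose some extreme family has $G\neq0$. Among these choose the least $x_*$, and then the least $\alpha$. This selects one family, since $(\alpha,x_*)$ determines $A$. The function $G$ of every other extreme family is holomorphic at $\log x_*+i\pi\alpha$. Their total is entire in $z$, so the selected $G$ is holomorphic there as well. By the shift, it is holomorphic at $\log x_*$. Thus $G$ is analytic on a neighborhood of $(0,x_*]$.

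Since $x\,d/dx=(B_\alpha/B_\alpha')\,d/dr$, we have $G(AB_\alpha(r))=\widetilde G(r)$ for small $r$, where $\widetilde G$ is meromorphic near $(0,\infty)$. The identity continues to all $r\in(0,r_{\alpha,1})$, because $AB_\alpha$ maps this interval into $(0,x_*]$. Near the simple zero $r_{\alpha,1}$, the radius $r$ is an analytic function of $x$. So $G$ has a Laurent expansion at $x=0$. But all its exponents are irrational, which forces $G=0$. This proves the claim.

\emph{Step 3: the moments.} Fix an extreme family. Its orders are positive rational multiples of $\alpha$, so (B) applies to them. The operator $x\,d/dx$ preserves the degree in each pair $(J_\beta,J_\beta')$, $\beta>\alpha$, over $\C(r,J_\alpha,J_\alpha')$. Hence $G=0$ gives $Q_\bb(-x\,d/dx)g_\bb=0$ for each multiset $\bb$ separately.

As $x\uparrow x_*$ we have $dr/dx\to\infty$, while $B_\bb(r_*)>0$. So $g_\bb$ is unbounded there, and its series has infinitely many nonzero terms. The polynomial $Q_\bb$ thus has infinitely many roots and vanishes.

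This holds for all $p$ and $\epsilon$, so $T_\bb^\pm\equiv0$. Taking $s-n=k\in\Z_{\ge0}$ and combining the two signs gives $\sum_Uw_U\av{c_\alpha^k\,c_\bb}_U=0$ on the family. Lemma~\ref{lem:moments} gives the final contradiction.
\end{proof}

\subsection{Proofs of the Global Theorems}

Throughout, we rescale so that the eigenvalues equal $1$.

\begin{lemma}[Vertices]\label{lem:vertex}
Let $u$ be an eigenfunction on a closed polyhedral surface $M$.
\begin{enumerate}[label=(\roman*)]
\item The germ of $u$ at each irrational vertex is an irrational germ.
\item Each vertex is \emph{tame} or \emph{rough}. Tame means that $u$, on any narrow sector at the vertex, is the restriction of an analytic function on a planar disc about the apex. Rough means that $|\nabla^ku|\to\infty$ at the vertex for some $k$.
\item If $M$ is irrational, no nonzero Killing field annihilates $u$ on an open subset of $M^\circ$.
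\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $u=tJ_0(r)$ near the vertex, with $t\neq0$. By analyticity, $u=tJ_0(|\mathrm{dev}|)$ on the universal cover of $M^\circ$, for a suitable developing map into $\R^2$. The holonomy preserves the function $J_0(|\cdot|)$, so it fixes the origin. Hence $|\mathrm{dev}|^2$ descends to a function on $M^\circ$ with bounded gradient and Laplacian $4$. The divergence theorem, applied outside small discs about the vertices, gives $4|M|=0$.

(ii) If only integer orders occur in \eqref{eq:germ}, the vertex is tame. Otherwise let $\beta$ be the least noninteger order with $a_\beta\ne0$, and let $k>\beta$. The terms of lower order have bounded derivatives. So $|\nabla^ku|$ is asymptotic to a positive multiple of $r^{\beta-k}$, uniformly in $\theta$.

(iii) Continue such a field $Y$ along a path to a sector at an irrational vertex. The function $Y(tJ_0(r))$ is analytic on the whole plane, so along a ray it vanishes identically or to integer order. Along a generic ray, $Y(U-tJ_0)$ has exact order $\alpha-1$ if $Y$ is nonzero at the apex, and exact order $\alpha$ otherwise. As $\alpha$ is irrational, the two cannot cancel.
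\end{proof}

\begin{lemma}[Continuation]\label{lem:cover}
Let $M$ be irrational, and let $f$ be a matching from $(M,u)$ to $(M',u')$. There are branched covers $\tau:N\to M$ and $\tau':N\to M'$ with $u\circ\tau=u'\circ\tau'$. Outside a finite set, $N$ is the space of analytic continuations of $f$, and $\tau,\tau'$ send a germ to its source and target.
\end{lemma}

\begin{proof}
We first show that there are finitely many matchings at each $x\in M^\circ$. Suppose $f_n$ are distinct matchings at $x$ with $f_n(x)\to y$. The norms $|\nabla^ku'|$ at $f_n(x)$ do not depend on $n$, so $y$ is a regular point or a tame vertex. After passing to a subsequence, the points $f_n(x)$ lie in a single disc or sector chart at $y$. In this chart $u'$ extends to an analytic function $V$ on a disc about the origin.

The $f_n$ are then distinct rigid motions with $V\circ f_n=u$ on a fixed disc about $x$. A subsequence converges to a rigid motion $f_\infty$. The motions $f_\infty^{-1}f_n$ preserve $u$ and tend to the identity. A limit of their normalized logarithms is a nonzero Killing field annihilating $u$, which contradicts Lemma~\ref{lem:vertex}(iii).

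Let $S$ be the set of $x\in M^\circ$ at which the germ of $u$ is congruent to the germ, at the apex, of the planar extension of $u'$ at some tame vertex of $M'$. The preceding argument with $M'=M$ shows that $S$ is finite.

Take a Euclidean disc in $M^\circ\setminus S$ and a matching at one of its points. Continue the matching along straight segments in the disc. The image geodesics cannot reach a rough vertex, since the derivatives of $u$ stay bounded. They cannot reach a tame vertex, since the disc avoids $S$. So the matching extends to a local isometry of the whole disc into $M'^\circ$, and it still carries $u$ to $u'$ by analyticity.

The matchings over $M^\circ\setminus S$ therefore form a finite covering space. Take the component containing the germs of $f$ near its base point, and let $N$ be its metric completion. Lifting a triangulation of $M$ whose vertex set includes $S$ shows that $N$ is a closed polyhedral surface. The source and target maps are local isometries, and they extend continuously to $N$.
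\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (i)$\Rightarrow$(ii) is immediate, and (iii)$\Rightarrow$(iv) is Lemma~\ref{lem:cover}. Branched covers preserve normalized area, so (iv)$\Rightarrow$(i).

Assume (ii) and put $t=u(v)$. The compactly supported signed measure $H_u-H_{u'}$ vanishes near $t$. Hence the functions
\[
\frac1{|M|}\int_M\chi^s\big(\pm(u-t)\big)\,dA-\frac1{|M'|}\int_{M'}\chi^s\big(\pm(u'-t)\big)\,dA
\]
are entire in $s$. Split both integrals with a partition of unity that uses radial cutoffs at the vertices. We describe the pieces on $M$; those on $M'$ are the same.

A small neighborhood of a point with $u\ne t$ contributes an entire function. A neighborhood of a regular point contributes only rational poles, by (A) applied to $(u-t)^2$ on the set $\{\pm(u-t)\ge0\}$. The same holds at a vertex with rational angle. Indeed, all orders there lie in $\frac1d\N$ for some $d\in\N$. After the substitution $r=\varrho^d$, both $u$ and the area form are analytic in $(\varrho,\theta)$, and we add the inequality $\varrho\ge0$. Finally, an irrational vertex with value $t$, angle $\Theta$ and germ $U$ contributes $\Theta Z_U^\pm/|M|$. Here $U$ is an irrational germ by Lemma~\ref{lem:vertex}(i).

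Therefore $\sum_Uw_UZ_U^\pm$ has no irrational pole, where
\[
w_U=\frac1{|M|}\sum_{\substack{x\in M\\ \text{with germ }U}}\Theta_x-\frac1{|M'|}\sum_{\substack{x\in M'\\ \text{with germ }U}}\Theta_x .
\]
By Theorem~\ref{thm:local}, every $w_U$ vanishes. In particular, the germ of $u$ at $v$ also occurs at a vertex of $M'$. Identifying narrow sectors at these two vertices gives a matching, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
The odd extensions of the ground states $u,u'$ to the doubles have equal histograms. Theorem~\ref{thm:main} gives a matching between them. Composing on both sides with the sheet exchanges if necessary, we may assume that it is defined where the functions are positive. So after a similarity, $u=u'$ on an open subset of $P\cap P'$, and hence on a component $\Omega$ of $P\cap P'$.

A point of $\partial\Omega\cap P$ would lie on $\partial P'$. At such a point $u>0$ and $u'=0$, which contradicts continuity. Thus $\Omega=P$, and in the same way $\Omega=P'$.
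\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solitary}]
Let $M$ be closed and orientable of genus $g$, with more than $4g+2$ solitary vertices. We first show that every orientation-preserving matching from $(M,u)$ to itself is the identity.

Lemma~\ref{lem:cover} gives $\tau,\tau':N\to M$. Both maps are holomorphic for the induced complex structures, and both have degree $d=|N|/|M|$. Suppose $\tau(z)=v$ is solitary, and let $e,e'$ be the local degrees of $\tau,\tau'$ at $z$. The angle at $z$ is $e\Theta_v=e'\Theta_{\tau'(z)}$. This forces $\tau'(z)=v$ and $e'=e$.

Fix $x_0\in M^\circ$. Let $h$ be a meromorphic function whose only pole is at $x_0$, of order at most $2g+1$. Counted with multiplicity, $h\circ\tau-h\circ\tau'$ has at most $d(4g+2)$ poles and at least $d$ zeros above each solitary vertex. It therefore vanishes identically. By Riemann--Roch, such functions $h$ separate the points of $M\setminus\{x_0\}$. So $\tau=\tau'$, as claimed.

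It follows that there is at most one orientation-reversing self-matching at each point. If one exists, the corresponding covers have degree one and give an orientation-reversing isometry of $M$.

(i) By the above, every self-matching of $(M,u)$ is the identity. Theorem~\ref{thm:main} and Lemma~\ref{lem:cover} give $\tau:N\to M$ and $\tau':N\to M'$. Two matchings with the same target differ by a self-matching, so $\tau'$ has degree one. Hence $\tau\circ\tau'^{-1}:M'\to M$ is a branched cover. If the eigenvalues and areas agree, the two surfaces were rescaled by the same factor and this cover has degree one.

(ii) The double of $P$ is a sphere with at least three solitary vertices, so the first part of the proof applies to it. Theorem~\ref{thm:main} shows that, after a congruence, $u=\pm u'$ on a component $\Omega$ of $P\cap P'$.

Suppose $\Omega\neq P$. A finite set cannot disconnect $P$, so $\partial\Omega\cap P$ contains a point in the interior of an edge of $P'$. Near that point $u$ satisfies the boundary condition along the edge. Thus $u$ is even (Neumann) or odd (Dirichlet) under reflection in the edge. In both cases, composing this reflection with the sheet exchange gives an orientation-preserving self-matching of the double. It is not the identity, since it changes sheets. This contradiction shows that $P\subset P'$, and equality of areas gives $P=P'$.
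\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:riswie}]
If $D(M,M')=0$, then $\phi_1$ has the same histogram as some $\pm\psi_j$. The variances are $e^{-2T\lambda_1}$ and $e^{-2T\lambda_j'}$, so the eigenvalues agree. By Theorem~\ref{thm:solitary}, it remains to verify the hypotheses of its part (i) for almost all edge lengths.

The admissible lengths form an open convex set on which the cone angles are analytic. Give the edges at a vertex $v$ of the triangulation length $L$, give all other edges length $1$, and let $L\to\infty$. Then $\Theta_v\to0$, while $\Theta_w\ge\pi/3$ for $w\ne v$. So $\Theta_v/\pi$ and $\Theta_v/\Theta_w$ are nonconstant, and they are irrational almost everywhere. Thus, almost everywhere, all $n$ vertices are solitary. Also, almost everywhere, the $3n+6g-6$ edge lengths are algebraically independent over $\Q$.

Suppose such a surface had an orientation-reversing isometry. It would fix every vertex, since the angles are distinct, and act as a reflection near each one. So it would be an involution. The quotient has Euler characteristic $1-g$, and all $n$ vertices lie on its boundary, which has at most $g+1$ components.

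Mark one extra point on each boundary component that has no vertex, for a total of $n'\le n+g$ points. A geodesic triangulation of the quotient with these points as vertices has
\[
2n'-3(1-g)\le2n+5g-3
\]
edges. By unfolding, every original edge length is algebraic over the field generated by the lengths of these edges. But $2n+5g-3<3n+6g-6$, since a simplicial triangulation has $n\ge4$. This contradicts algebraic independence.
\end{proof}

\end{document}
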